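\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Transport with Jumps without Convexity]{Semimartingale Optimal Transport with Jumps without Convexity: A Fourier Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bang-bang principle; Kantorovich duality; L\'evy process; Markovian projection; non-local Fokker--Planck--Kolmogorov equation; semimartingale optimal transport.}
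\subjclass[2020]{49Q22, 60G51, 60J76, 35Q84, 93E20.}

\begin{abstract}
We study semimartingale optimal transport with a lower semicontinuous cost $\ell(t,X_t,\theta)$ when neither the cost nor the set $\Theta$ of admissible characteristics is convex. The set $\Theta$ is a compact subset of a polytope of L\'evy triplets with a logarithmic moment. We give a condition on characteristic exponents and transition densities under which convexification is exact: every relaxed solution of the non-local Fokker--Planck--Kolmogorov equation is, at almost every time, the joint law of a semimartingale and its $\Theta$-valued characteristics. Existence of optimal plans and Kantorovich duality follow. No Brownian component is needed. The condition is also necessary in three settings: two triplets whose midpoint has densities, triplets with densities and comparable noise, and a drift controlled in all directions under a fixed L\'evy noise with exponent $\psi$. In the last setting it reads $\liminf_{|\xi|\to\infty}\re\psi(\xi)/|\xi|>0$. The same inequality characterises the noises for which every bounded drift produces an absolutely continuous expected occupation measure.
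\end{abstract}

\maketitle

\section{Introduction}
The Monge--Kantorovich problem asks for the cheapest coupling of two probability measures $\mu_0$ and $\mu_1$ on $\R^d$. Benamou and Brenier~\cite{BB} recast its quadratic case as the problem of steering a particle from the law $\mu_0$ to the law $\mu_1$ by choosing its velocity.

Semimartingale optimal transport lets the particle be noisy. Mikami and Thieullen~\cite{MT} added a Brownian motion, Tan and Touzi~\cite{TT} made the covariance a control, and Liu and Neufeld~\cite{LN} allowed jumps. For a state-dependent cost the problem is
\begin{equation}\label{intro}
V(\mu_0,\mu_1)=\inf_{\PP}\E^{\PP}\Bigl[\int_0^1\ell(t,X_t,\theta^{\PP}_t)\,\dd t\Bigr],
\end{equation}
where $\PP$ runs over the semimartingale laws with the given marginals whose differential characteristics $\theta^\PP=(b^\PP,c^\PP,F^\PP)$ lie in a set $\Theta$. Hou and Liu~\cite{HL} recently obtained existence and duality with no regularity in time. They also reformulated the problem through the Markovian projection and a non-local Fokker--Planck--Kolmogorov (FPK) equation.

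All of these works assume that $\Theta$ and $\ell(t,x,\cdot)$ are convex. As pointed out in~\cite{HL}, convexity is essentially necessary for the lower semicontinuity of integral functionals. The corresponding Filippov--Roxin condition is the usual hypothesis for the existence of ordinary optimal controls; see~\cite{EKNJ,Lacker} and, with jumps,~\cite{LW}. Without it one passes to relaxed controls, which are probability measures on $\Theta$ and can in general only be approximated by ordinary ones. For instance, a particle with velocity $\pm1$ cannot rest at the origin, while a mixture of the two velocities can.

Noise may remove this obstruction. For non-degenerate diffusions with controlled drift, extreme occupation measures come from non-randomised feedbacks; see~\cite[Chapter~3]{ABG} for the ergodic case and~\cite{PZ} for a discrete-time analogue. Jump noise is harder to use. A change of drift, or of the intensity of stable jumps, makes the law singular, so there is no Girsanov transformation. Stable noise of index one has been known as the borderline for drift perturbations since Tanaka, Tsuchiya and Watanabe~\cite{TTW}, and Krylov-type estimates above that index are given in~\cite{Kurenok}. At index one, a large bounded drift is no longer a small perturbation at any scale. We ask which jump noises make convexity superfluous.

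Our first main contribution is a converse of the Markovian projection theorems of~\cite{Gyongy,BS,LL}. We assume that $\Theta$ is a compact subset of a polytope of triplets with a logarithmic moment. We also assume that the midpoint of any two distinct admissible triplets has transition densities, and that the real part of its exponent bounds all differences of exponents in the polytope. Then the FPK equation is the only constraint on the one-time joint laws of $(X_t,\theta_t^\PP)$ (Theorem~\ref{main}). Consequently~\eqref{intro} has the same value as its relaxation, satisfies Kantorovich duality, and has a minimiser when it is finite (Theorem~\ref{duality}).

Our second main contribution is a necessary condition, the sector condition
\begin{equation}\label{sector}
\sup_{\xi\in\R^d}\frac{|\im\psi_\theta(\xi)-\im\psi_{\theta'}(\xi)|}{1+\re\psi_\theta(\xi)+\re\psi_{\theta'}(\xi)}<\infty
\end{equation}
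on the characteristic exponents of every pair $\theta,\theta'\in\Theta$ (Theorem~\ref{necessity}). It is also sufficient in three settings (Theorem~\ref{criterion}):
\begin{itemize}
\item \textbf{Two triplets} whose midpoint has transition densities.
\item \textbf{Comparable noises} with transition densities. Drift, covariance and finitely many jump intensities may all be controlled.
\item \textbf{A fixed L\'evy noise} with exponent $\psi$, and a drift controlled in all directions. Here the criterion is
\begin{equation}\label{cauchy}
\liminf_{|\xi|\to\infty}\frac{\re\psi(\xi)}{|\xi|}>0 .
\end{equation}
\end{itemize}
The last case requires no scaling, symmetry or smoothness of the L\'evy measure, and it includes the Cauchy process with arbitrarily large bounded drifts. We also show that~\eqref{cauchy} holds exactly when no bounded drift can keep the process in a Lebesgue-null set of space-time for a positive amount of time.

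The main tool is a weak-type estimate derived from an optimal control and stopping problem, using only Plancherel's theorem and translation invariance. Replacing a Calder\'on--Zygmund decomposition by an obstacle problem is the idea of partial balayage~\cite{GS}, and we do not claim its use for weak-type bounds as new. Our use of contact sets is modelled on the second derivative estimates of Lin~\cite{Lin} and Caffarelli~\cite{CC}. Combining a weak-type bound with positivity to exclude singular measures follows De Philippis and Rindler~\cite{DPR}. We also use Douglas's description of extreme measures~\cite{Douglas}, and an iteration related to the category method for differential inclusions~\cite{Cellina}.

We do not treat path-dependent costs or infinite-dimensional families of triplets. Outside the three settings above, our necessary and sufficient conditions need not coincide.

Section~\ref{2} states the results and derives the duality theorem and the criterion. Section~\ref{3} proves the weak-type estimate and absolute continuity. Section~\ref{4} identifies the extreme solutions of the FPK equation, and Section~\ref{5} uses them to invert the Markovian projection. Section~\ref{6} proves necessity, and Section~\ref{7} gives applications.

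\section{The semimartingale transport problem}\label{2}
We use the setting of~\cite{HL,LN}. Let $\Omega=\mathbb{D}([0,1],\R^d)$ carry the $J_1$-topology, the canonical process $X$ and its raw filtration $\mathbb{F}=(\mathcal{F}_t)$. Points of space-time are written $z=(t,x)$, and $|Q|$ is the Lebesgue measure of a set $Q$. Let $C_b^\infty$ be the space of smooth functions on $\R^{1+d}$ that are bounded together with each derivative.

Fix a continuous truncation function $h$. For a L\'evy triplet $\theta=(b,c,F)$, set
\[
\A^\theta\phi=\partial_t\phi+b\cdot D_x\phi+\tfrac12c\cdot D^2_{xx}\phi+\int\bigl[\phi(t,x+y)-\phi(t,x)-D_x\phi\cdot h(y)\bigr]F(\dd y).
\]
The exponent of the L\'evy process $L$ with triplet $\theta$ is defined by $\E e^{i\xi\cdot L_t}=e^{-t\psi_\theta(\xi)}$. Both $\A^\theta$ and $\psi_\theta$ are affine in $\theta$. We say that $\theta$ \emph{has densities} if the law of $L_t$ is absolutely continuous for every $t>0$.

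\begin{ass}\label{P}
$\Theta$ is a non-empty compact subset of the convex hull $\Pi$ of finitely many triplets $\theta_k=(b_k,c_k,F_k)$, $1\le k\le N$, with $\int_{|y|>1}\log|y|\,F_k(\dd y)<\infty$.
\end{ass}

We regard $\Pi$ as a polytope in a Euclidean space and write $\A_k=\A^{\theta_k}$. Let $\Delta$ be the set of probability vectors in $\R^N$. Fix a Borel map $\pi:\Pi\to\Delta$ with $\theta=\sum_k\pi_k(\theta)\theta_k$.

\begin{ass}\label{L}
The cost $\ell:[0,1]\times\R^d\times\Theta\to[0,+\infty]$ is Borel, and lower semicontinuous in $(x,\theta)$.
\end{ass}

Let $\mathfrak{P}_\Theta$ be the set of laws under which $X$ is an $\mathbb F$-semimartingale with differential characteristics $\theta^\PP\in\Theta$, $\dd t\times\PP$-a.e. We write $\mathfrak{P}_\Theta(\mu_0)$ and $\mathfrak{P}_\Theta(\mu_0,\mu_1)$ when the initial law, or both marginals, are prescribed. Then $V$ is the infimum~\eqref{intro} over $\mathfrak{P}_\Theta(\mu_0,\mu_1)$, with $\inf\emptyset=+\infty$.

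\begin{de}
Let $\mathcal T$ be the set of $\phi\in C_b^\infty$ that vanish for $t\ge1$. A \emph{relaxed solution} started from $\mu_0$ is a probability measure $\Gamma$ on $[0,1]\times\R^d\times\Theta$ such that
\begin{equation}\label{FPK}
\int\A^\theta\phi(t,x)\,\Gamma(\dd t,\dd x,\dd\theta)=-\int\phi(0,x)\,\mu_0(\dd x),\qquad\phi\in\mathcal T .
\end{equation}
\end{de}

\begin{lem}\label{standard}
Let Assumption~\ref{P} hold.
\begin{enumerate}
\item Every relaxed solution has the form $\Gamma=\dd t\,\rho_t(\dd x)\,q(t,x,\dd\theta)$, where $t\mapsto\rho_t$ is weakly continuous and $\rho_0=\mu_0$.
\item If $\Gamma^n$ starts from $\mu_0^n$ and $\mu_0^n\to\mu_0$, then a subsequence converges weakly to a relaxed solution started from $\mu_0$, with $\rho^n_t\to\rho_t$ for every $t$.
\item Put $\hat\theta(t,x)=\int\theta\,q(t,x,\dd\theta)$. There is a law on $\Omega$ with marginals $(\rho_t)$ and characteristics $\hat\theta(t,X_{t-})$.
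\end{enumerate}
\end{lem}
\begin{proof}
Test functions of $t$ alone show that the time marginal is Lebesgue measure. Product test functions show that $t\mapsto\int f\,\dd\rho_t$ has a Lipschitz version starting at $\int f\,\dd\mu_0$, with constant $\max_k\|\A_kf\|_\infty$. For a cut-off $f=\chi(\cdot/R)$, this constant tends to zero as $R\to\infty$. This gives tightness and equicontinuity, hence (1) and (2).

Part (3) is the superposition principle of R\"ockner, Xie and Zhang~\cite[Theorem~1.5]{RXZ}. Its growth condition holds because the triplets are bounded and have a uniformly bounded logarithmic moment. This is our only use of that moment.
\end{proof}

We write $\rho=\dd t\,\rho_t(\dd x)$, and call $\Gamma$ \emph{pure} if $q(t,x,\cdot)$ is a Dirac mass $\rho$-a.e. The relaxed transport problem is
\[
V_{\rm rel}(\mu_0,\mu_1):=\inf\Bigl\{\int\ell\,\dd\Gamma\Bigm|\Gamma\text{ is a relaxed solution},\ \rho_0=\mu_0,\ \rho_1=\mu_1\Bigr\}.
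\]
By It\^o's formula, the law of $(t,X_t,\theta_t^\PP)$ under $\dd t\times\PP$ is a relaxed solution for each $\PP\in\mathfrak P_\Theta$. Thus $V\ge V_{\rm rel}$.

\begin{de}
The set $\Theta$ is \emph{exact} if for every relaxed solution there is $\PP\in\mathfrak P_\Theta$ such that $X_t\sim\rho_t$ for all $t$, and
\[
(X_t,\theta_t^\PP)\sim\rho_t(\dd x)\,q(t,x,\dd\theta)\qquad\text{for almost every }t .
\]
\end{de}

The characteristics here are those of the canonical filtration. They may depend on the past of $X$, but on no external randomisation.

\begin{de}
A triplet $\theta\in\Pi$ is \emph{dominant} if it has densities and, for some $C<\infty$,
\[
|\psi_{\theta'}(\xi)-\psi_\theta(\xi)|\le C\bigl(1+\re\psi_\theta(\xi)\bigr),\qquad\theta'\in\Pi,\ \xi\in\R^d .
\]
\end{de}

\begin{ass}\label{D}
The midpoint of any two distinct points of $\Theta$ is dominant.
\end{ass}

\begin{rem}\label{mixtures}
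If $\theta$ is dominant, so is $\eps\theta+(1-\eps)\theta'$ for $0<\eps\le1$ and $\theta'\in\Pi$. Indeed, its laws have an absolutely continuous convolution factor, and the real part of its exponent is at least $\eps\re\psi_\theta$. Hence the dominance of $\sum a_k\theta_k$ depends only on the support of $a\in\Delta$, and the dominant points form a Borel set.

The barycentre of a probability measure on $\Theta$ lies in the relative interior of the convex hull of its support. Under Assumption~\ref{D}, it is therefore dominant whenever the measure is not a Dirac mass.
\end{rem}

The following two theorems are proved in Sections~\ref{5} and~\ref{6}.

\begin{thm}\label{main}
Under Assumptions~\ref{P} and~\ref{D}, the set $\Theta$ is exact.
\end{thm}

\begin{thm}\label{necessity}
Let $\theta^+,\theta^-$ be L\'evy triplets that violate~\eqref{sector}, and let $\mu_0\in\mathcal P(\R^d)$. There is a closed Lebesgue-null set $Z\subseteq[0,1]\times\R^d$ such that:
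\begin{enumerate}
\item some relaxed solution for $\{\theta^+,\theta^-\}$ started from $\mu_0$ has $\rho(Z)\ge\frac12$;
\item every semimartingale with characteristics in $\{\theta^+,\theta^-\}$, on any filtered probability space, satisfies $\int_0^1\one_Z(t,X_t)\,\dd t=0$ a.s.
\end{enumerate}
\end{thm}

Exactness gives existence and duality. For $\lambda_1\in C_b(\R^d)$, put
\[
\lambda_0^{\lambda_1}(x):=\inf_{\PP\in\mathfrak P_\Theta(\delta_x)}\E^\PP\Bigl[\int_0^1\ell(t,X_t,\theta^\PP_t)\,\dd t+\lambda_1(X_1)\Bigr].
\]

\begin{thm}\label{duality}
Let Assumptions~\ref{P} and~\ref{L} hold, and let $\Theta$ be exact. Then $V$ is convex and lower semicontinuous, and
\[
V(\mu_0,\mu_1)=V_{\rm rel}(\mu_0,\mu_1)=\sup_{\lambda_1\in C_b(\R^d)}\Bigl\{\int\lambda_0^{\lambda_1}\,\dd\mu_0-\int\lambda_1\,\dd\mu_1\Bigr\}.
\]
The infimum in~\eqref{intro} is attained whenever it is finite.
\end{thm}
\begin{proof}
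All relaxed solutions have the same time marginal. Hence $\Gamma\mapsto\int\ell\,\dd\Gamma$ is weakly lower semicontinuous, by the lower semicontinuity theorem for nonnegative normal integrands~\cite{Balder}. By Lemma~\ref{standard}(2), $V_{\rm rel}$ is lower semicontinuous and is attained when finite. It is clearly convex. Exactness gives $V=V_{\rm rel}$ and turns a relaxed minimiser into a minimiser of~\eqref{intro}.

As in~\cite{MT,TT,HL}, the Fenchel--Moreau theorem now yields
\[
V(\mu_0,\mu_1)=\sup_{\lambda_1}\Bigl\{W(\mu_0)-\int\lambda_1\,\dd\mu_1\Bigr\},\qquad W(\mu):=\inf_\nu\Bigl\{V(\mu,\nu)+\int\lambda_1\,\dd\nu\Bigr\}.
\]
The function $\lambda_0^{\lambda_1}(x)=W(\delta_x)$ is lower semicontinuous, again by Lemma~\ref{standard}(2). Conditioning on $X_0$ gives $W(\mu_0)\ge\int\lambda_0^{\lambda_1}\dd\mu_0$. For the reverse inequality, select relaxed minimisers $\Gamma_x$ for $W(\delta_x)$ measurably in $x$, and use the relaxed solution $\int\Gamma_x\,\mu_0(\dd x)$.
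\end{proof}

Together, Theorems~\ref{main} and~\ref{necessity} give the criterion.

\begin{thm}\label{criterion}
Let Assumption~\ref{P} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] $\Theta$ consists of two points, and their midpoint has densities;
\item[(b)] every $\theta_k$ has densities, and all ratios $(1+\re\psi_{\theta_j})/(1+\re\psi_{\theta_k})$ are bounded;
\item[(c)] $\Theta=\mathsf B\times\{c\}\times\{F\}$, where $\mathsf B\subseteq\R^d$ lies in no affine hyperplane.
\end{itemize}
Then the following are equivalent:
\begin{itemize}
\item[(i)] $\Theta$ is exact;
\item[(ii)] $V=V_{\rm rel}$ for every cost satisfying Assumption~\ref{L};
\item[(iii)] the sector condition~\eqref{sector} holds for all $\theta,\theta'\in\Theta$.
\end{itemize}
In case \textup{(c)} they are also equivalent to each of:
\begin{itemize}
\item[(iv)] the exponent $\psi$ of $(0,c,F)$ satisfies~\eqref{cauchy};
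\item[(v)] for every semimartingale with characteristics $(b_t,c,F)$, where $b$ is bounded, the measure $\dd t\,\PP(X_t\in\dd x)$ is absolutely continuous.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (i) implies (ii). Suppose that a pair $\theta^\pm\in\Theta$ violates~\eqref{sector}, and take $Z$ and $\rho$ from Theorem~\ref{necessity}. Let $\ell=1-\one_Z(t,x)$ for $\theta=\theta^\pm$, and $\ell=+\infty$ otherwise. Then $V_{\rm rel}(\rho_0,\rho_1)\le\frac12$ and $V(\rho_0,\rho_1)\ge1$. So (ii) implies (iii). In case (c), Lemma~\ref{standard}(3) turns the same relaxed solution into a counterexample to (v), so (v) implies (iii).

Now assume (iii). We check Assumption~\ref{D} for a suitable polytope, which gives (i) by Theorem~\ref{main}.

In case (a), let $\Pi$ be the segment joining the two points. Its midpoint is dominant by~\eqref{sector}.

In case (b), replace $\Pi$ by its intersection with the affine hull of $\Theta$. This is a polytope whose points have densities and comparable functions $1+\re\psi_\theta$. Differences of its points are linear combinations, with bounded coefficients, of finitely many differences of points of $\Theta$. Hence all its points are dominant.

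In case (c), the differences of points of $\mathsf B$ span $\R^d$. So (iii) says that $|\xi|\le C(1+\re\psi(\xi))$, which is equivalent to (iv). Then $e^{-t\psi}$ is integrable, and densities exist. Thus every point of $\Pi=[-M,M]^d\times\{c\}\times\{F\}$ is dominant, for any $M$. This gives (i), and it gives (v) by Proposition~\ref{ac} below.
\end{proof}

\section{A weak-type estimate and absolute continuity}\label{3}
Assumption~\ref{P} is in force in Sections~\ref{3}--\ref{5}. Since the exponents may be irregular, we have no kernel estimates or classical solutions at our disposal. We work with bounded approximations of the generators, for which all comparison arguments are pointwise.

\subsection{An obstacle problem}
Let $L^k$ be a L\'evy process with triplet $\theta_k$, and let $\mathbf e$ be an independent exponential time of rate $\lambda>0$. For $\kappa\ge1$ and bounded Borel $u$ on $\R^{1+d}$, define
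\[
R_ku(t,x)=\E\,u(t+\mathbf e,x+L^k_{\mathbf e}),\qquad A_k=\lambda(R_k-I),\qquad B_k=A_k-\kappa .
\]
These convolution operators commute. For $\phi\in C_b^\infty$ we have $A_k\phi=R_k\A_k\phi=\A_kR_k\phi$, and $A_k\phi\to\A_k\phi$ uniformly as $\lambda\to\infty$. Moreover,
\begin{equation}\label{touch}
u\le v\text{ and }u(z)=v(z)\quad\Longrightarrow\quad B_ku(z)\le B_kv(z).
\end{equation}

Fix $a^0\in\Delta$ such that $\theta_0=\sum a^0_k\theta_k$ is dominant, and put $B_0=\sum a_k^0B_k$. Constants $C$ depend only on $d$, $h$, the vertices of $\Pi$ and $a^0$. In particular, they do not depend on $\lambda$ or $\kappa$.

\begin{lem}\label{L2}
For $u\in L^2(\R^{1+d})$ and every $j$, we have $\|B_ju\|_2\le C\|B_0u\|_2$.
\end{lem}
\begin{proof}
At the frequency $(\tau,\xi)$, put $\zeta_k=\psi_{\theta_k}(\xi)-i\tau$ and $\zeta_0=\sum a_k^0\zeta_k$. Dominance gives $|\zeta_k|\le C_0(1+|\zeta_0|)$ for all $k$. The symbol of $-A_k$ is $\zeta_k^\lambda=\lambda\zeta_k/(\lambda+\zeta_k)$. Since $\re\zeta_k\ge0$,
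\[
|\zeta^\lambda_k|\le\lambda\wedge|\zeta_k|,\qquad\re\zeta_k^\lambda\ge\frac{\lambda|\zeta_k|^2}{(\lambda+|\zeta_k|)^2},\qquad|\zeta_k-\zeta_k^\lambda|\le\frac{|\zeta_k|^2}\lambda .
\]
Put $\bar\zeta=\sum a_k^0\zeta_k^\lambda$. If $|\zeta_k|\ge\lambda/(2C_0)$ for some $k$ with $a^0_k>0$, then $|\zeta_j^\lambda|\le\lambda\le C\re\bar\zeta$. Otherwise $|\zeta_0-\bar\zeta|\le\frac12(1+|\zeta_0|)$, so that $|\zeta_j^\lambda|\le|\zeta_j|\le2C_0(1+|\bar\zeta|)$. In both cases
\[
|\kappa+\zeta_j^\lambda|\le C(\kappa+|\bar\zeta|)\le\sqrt2\,C\,|\kappa+\bar\zeta| .
\]
Plancherel's theorem concludes the proof.
\end{proof}

The next lemma is the main estimate. It requires an upper bound on $B_0v$ only at points where all the $B_kv$ are bounded below. This will allow us to handle large, merely measurable coefficients.

\begin{lem}\label{obstacle}
Let $v\ge0$ be a bounded integrable Borel function that vanishes outside a Borel set $Q$. Let $K>0$ and $0\le\gamma\le K$, and put
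\[
\mathcal C=\{z\mid B_kv(z)\ge-K\text{ for }k=1,\dots,N\}.
\]
If $B_0v\le\gamma$ on $\mathcal C$, then, with the convention $0\cdot\infty=0$,
\[
K\,|\mathcal C^c|\le C\Bigl(\gamma|Q|+\kappa\|v\|_1+\int_{Q^c}B_0v\,\dd z\Bigr).
\]
\end{lem}
\begin{proof}
By the contraction principle, there is a unique bounded Borel solution of
\[
u=\min\Bigl\{v,\ \min_k\frac{\lambda R_ku+K}{\lambda+\kappa}\Bigr\}.
\]
It satisfies $0\le u\le v$ and $B_ku\ge-K$ for all $k$. We claim that $B_0u\le\gamma$ everywhere.

If $u(z)=v(z)$, then~\eqref{touch} shows that $z\in\mathcal C$ and $B_0u(z)\le B_0v(z)\le\gamma$. If $u(z)<v(z)$, then for some $k$ the nonnegative function $B_ku+K$ vanishes at $z$. Hence $0\le B_0(B_ku+K)(z)\le B_kB_0u(z)$, that is,
\[
B_0u(z)\le\frac\lambda{\lambda+\kappa}R_kB_0u(z).
\]
Thus $s=\sup B_0u$ satisfies $s\le\max\{\gamma,\lambda s/(\lambda+\kappa)\}$, which proves the claim.

In particular, $|B_0u|\le K$. Outside $Q$ we have $u=v=0$, and so $0\le B_0u\le B_0v$ there. Since $\int B_0u=-\kappa\int u$, we obtain
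\[
\|B_0u\|_2^2\le K\|B_0u\|_1\le K\Bigl(2\gamma|Q|+2\int_{Q^c}B_0v\,\dd z+\kappa\|v\|_1\Bigr).
\]
Finally, $\mathcal C^c\subseteq\{u<v\}\subseteq\bigcup_k\{B_ku=-K\}$. By Lemma~\ref{L2},
\[
K^2|\mathcal C^c|\le\sum_k\|B_ku\|_2^2\le C\|B_0u\|_2^2 .\qedhere
\]
\end{proof}

Let $T_k=(\A_k-1)(1-\A^{\theta_0})^{-1}$. This is the Fourier multiplier with the bounded symbol $-(1+\zeta_k)/(1+\zeta_0)$.

\begin{cor}\label{weak}
For $0\le f\in L^1\cap L^\infty$ and $K>0$, we have $|\{T_kf<-K\}|\le C\|f\|_1/K$. The same holds for the adjoint $T_k^*$.
\end{cor}
\begin{proof}
Take $\kappa=1$, $\gamma=0$, $Q=\R^{1+d}$ and $v=(-B_0)^{-1}f$. The Neumann series shows that $v\ge0$ and $\|v\|_1=\|f\|_1$. Lemma~\ref{obstacle} gives the bound with $B_k(-B_0)^{-1}$ in place of $T_k$. As $\lambda\to\infty$, the symbols converge boundedly, so $B_k(-B_0)^{-1}f\to T_kf$ in $L^2$. Apply Fatou's lemma along an a.e.\ convergent subsequence. The reflection $z\mapsto-z$ conjugates $T_k$ to $T_k^*$.
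\end{proof}

\subsection{Absolute continuity of occupation measures}

\begin{prop}\label{ac}
Let $X$ be a semimartingale, on any filtered probability space, with predictable differential characteristics $\theta_t\in\Pi$. For every Lebesgue-null Borel set $Z\subseteq\R^{1+d}$,
\[
\E\int_0^1\one_Z(t,X_t)\,\one_{\{\theta_t\text{ is dominant}\}}\,\dd t=0 .
\]
\end{prop}
\begin{proof}
Suppose not, and put $a_t=\pi(\theta_t)$. Split the set where the integrand equals one according to the support of $a_t$, and keep a part of positive measure. Choose $a^0$ with that support, all of whose neighbourhoods are charged by $a_t$ on this part. Then $\theta_0=\sum a_k^0\theta_k$ is dominant, and for every $\eps\in(0,1)$ the predictable set
\[
\mathcal N=\{(t,\omega)\mid(t,X_{t-})\in Z,\ a_t\ge(1-\eps)a^0\}
\]
has positive measure. Approximate $\mathcal N$ by finite disjoint unions of predictable rectangles. We find a rectangle $J\times\mathcal E$, with $J=(s,s']$ and $\mathcal E\in\mathcal F_s$, of which $\mathcal N$ fills a proportion at least $1-\eps$.

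Under $\one_J\dd t\times\PP(\cdot\mid\mathcal E)$, let $\sigma$ and $e_k$ be the images by $(t,X_t)$ of the nonnegative weights
\[
(1-\eps)\one_{\mathcal N}\qquad\text{and}\qquad a_{t,k}-(1-\eps)a_k^0\one_{\mathcal N}.
\]
Then $\sigma$ is singular, and the $e_k$ have total mass at most $2\eps|J|$. Let $\nu$ and $\nu'$ be the conditional laws of $(s,X_s)$ and $(s',X_{s'})$. It\^o's formula gives
\[
\int\A^{\theta_0}\phi\,\dd\sigma+\sum_k\int\A_k\phi\,\dd e_k=\int\phi\,\dd(\nu'-\nu),\qquad\phi\in C_b^\infty .
\]
Substituting $\phi=(1-\A^{\theta_0})^{-1}f$, we obtain the identity of distributions
\begin{equation}\label{identity}
\sigma=g+\sum_kT_k^*e_k .
\end{equation}
Here $g$ is the convolution of $\nu-\nu'+\sigma+\sum_ke_k$ with $e^{-t}\one_{\{t>0\}}p_t(x)$, where $p_t$ is the transition density of $\theta_0$. Thus $g\in L^1$. Taking $f$ independent of $x$ shows that $\int g(t,x)\,\dd x=\one_J(t)$ a.e.

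We now flatten $g$. Its spatial convolution with the uniform law on a large centred cube $S$ is close in $L^1$ to $|S|^{-1}\one_{J\times S}$. That convolution is in turn an $L^1$-limit of averages of finitely many translates of $g$. Such averaging preserves~\eqref{identity}, the masses of the $e_k$, and the singularity of $\sigma$. We may therefore assume that
\[
\bigl\|g-|S|^{-1}\one_{J\times S}\bigr\|_1\le|J|/4 .
\]
Then $g>1/(2|S|)$ on a set of measure at least $|J||S|/2$.

Convolve~\eqref{identity} with a mollifier $\eta$. As $\eta$ concentrates, $\sigma*\eta\to0$ and $g*\eta\to g$ a.e. Hence eventually $\sum_kT_k^*(e_k*\eta)<-1/(4|S|)$ on a set of measure at least $|J||S|/4$. Corollary~\ref{weak}, with $K=1/(4N|S|)$, bounds this measure by $8CN\eps|J||S|$. Since $C$ does not depend on $\eps$, this is a contradiction for small $\eps$.
\end{proof}

\section{Extreme solutions of the FPK equation}\label{4}
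By Lemma~\ref{standard}, the relaxed solutions started from a given law form a compact convex metrisable set.

\begin{thm}\label{extreme}
Under Assumptions~\ref{P} and~\ref{D}, every extreme point of this set is pure.
\end{thm}
\begin{proof}
Suppose that $\Gamma$ is extreme and not pure. Put
\[
\hat\pi(z)=\int\pi(\theta)\,q(z,\dd\theta),\qquad\Gamma_k=\hat\pi_k\rho,\qquad\hat\A=\sum_k\hat\pi_k\A_k .
\]
Extremality will produce a test function $\phi$ for which $\hat\A\phi$ is small although some $\A_k\phi$ is not. Lemma~\ref{obstacle} will rule this out.

\smallskip\noindent\textit{Step 1: density.}
If $f\in L^\infty(\Gamma)$ annihilates every $\A^\theta\phi$ with $\phi\in\mathcal T$, then $(1\pm\eps f)\Gamma$ are relaxed solutions with the same initial law for small $\eps$. So $f=0$. By the Hahn--Banach theorem, the functions $\A^\theta\phi$ are dense in $L^1(\Gamma)$.

Let $g(z,\theta)$ be a suitable multiple of a coordinate of $\theta-\hat\theta(z)$, chosen so that $\int|g|\,\dd q\ge1$ on a Borel set $E$ with $\rho(E)>0$. Note that $\int g\,\dd q=0$ everywhere. After shrinking $E$, the support $I$ of $\hat\pi$ is constant on $E$. By Remark~\ref{mixtures}, $\hat\theta$ is dominant on $E$. By Lemma~\ref{standard}(3) and Proposition~\ref{ac}, the restriction of $\rho$ to $E$ is absolutely continuous.

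We also record that
\begin{equation}\label{kato}
\int|\phi|\,\dd\rho\le\int|\hat\A\phi|\,\dd\rho,\qquad\phi\in\mathcal T .
\end{equation}
Indeed, for $j(y)=\sqrt{y^2+\eps^2}-\eps$, convexity gives $\hat\A j(\phi)\ge j'(\phi)\hat\A\phi\ge-|\hat\A\phi|$. Test~\eqref{FPK} with a function equal to $t\,j(\phi)$ for $t\ge0$, and let $\eps\to0$.

\smallskip\noindent\textit{Step 2: a cylinder and a test function.}
For a point $z_0$, let $Q=z_0+[-R^2,R^2]\times[-R,R]^d$, and let $Q'$ be the same cylinder with $R/2$ in place of $R$. Lebesgue's differentiation theorem holds for these cylinders. Hence there are $z_0\in E$, with time coordinate in $(0,1)$, and $p>0$ with the following property. Put $a^0=\hat\pi(z_0)$. For every $\eps\in(0,\frac12)$ and all small $R\le1$,
\begin{equation}\label{lebesgue}
\sum_k\|\Gamma_k-p\,a_k^0\,\dd z\|_Q<\eps^3p|Q|,\qquad|Q\setminus E|\le\eps|Q| ,
\end{equation}
where $\|\cdot\|_Q$ is the total variation on $Q$. We use Section~\ref{3} with this $a^0$, and set
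\[
a_*=\min_{k\in I}a_k^0,\qquad K=a_*/12 .
\]
Fix $\eps$, small in terms of the constants $C$ only. Then fix $R$ so that~\eqref{lebesgue} holds and $Q\subseteq(0,1)\times\R^d$. Put $\kappa=R^{-2}$ and $\delta=\eps^2p|Q|/(1+\kappa)$.

By Step 1, choose $\phi\in\mathcal T$ with $\|\A^\theta\phi-g\|_{L^1(\Gamma)}<\delta$. Then $\int|\hat\A\phi|\,\dd\rho<\delta$. On the set
\[
E'=\{z\in E\mid\max_{k\in I}|\A_k\phi(z)|<\tfrac12\}
\]
we have $\int|\A^\theta\phi-g|\,\dd q\ge\frac12$. So $\rho(E')\le2\delta$, and~\eqref{lebesgue} gives
\begin{equation}\label{Eprime}
|E'\cap Q|\le3\eps|Q| .
\end{equation}

\smallskip\noindent\textit{Step 3: passage to bounded generators.}
Let $\eta$ be a mollifier supported in $\{t\ge0\}$, and write $Mu(z)=\int u(z+z')\eta(z')\,\dd z'$. Define nonnegative Borel densities $m_k$ by
\[
\int u\,m_k\,\dd z=\int M\prod_{j\ne k}R_j\,u\;\dd\Gamma_k ,
\]
and put $m=\sum_km_k$. Let $w\ge0$ be bounded, Borel and zero for $t\ge1$. Then $\Phi=M\prod_jR_jw$ is a nonnegative element of $\mathcal T$. Since $A_k=\A_kR_k$ on $C_b^\infty$, equation~\eqref{FPK} gives
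\begin{equation}\label{discrete}
\sum_k\int m_kA_kw\,\dd z=\sum_k\int\A_k\Phi\,\dd\Gamma_k\le0 .
\end{equation}

Put $a_k=m_k/m$ where $m>0$, and $a=a^0$ elsewhere. Let $\hat B=\sum_ka_kB_k$. As $\lambda\to\infty$, we have $m_k\to\Gamma_k*\eta$ in $L^1$. The functions $\phi$ and $\A_k\phi$ are uniformly continuous. So, taking first the support of $\eta$ small and then $\lambda$ large, we deduce from~\eqref{kato} and~\eqref{lebesgue} that
\begin{equation}\label{approx}
\sum_k\int_Q|m_k-pa_k^0|<\eps^3p|Q|,\quad\int|\hat B\phi|\,m<\eps^2p|Q|,\quad\max_k\|A_k\phi-\A_k\phi\|_\infty<\tfrac14 .
\end{equation}

\smallskip\noindent\textit{Step 4: two supersolutions.}
Let
\[
D=\{z\in Q\mid a_k(z)<(1-\eps)a_k^0\text{ for some }k\}.
\]
On $D$ we have $\eps a_*m\le\sum_k|m_k-a_k^0m|\le2\sum_k|m_k-pa_k^0|$. Hence $\int_Dm\le C\eps^2p|Q|$. Put
\[
f=|\hat B\phi|+2K\one_D,\qquad w=(-\hat B)^{-1}f .
\]
The inverse is given by a Neumann series in the Markov kernel $\sum a_kR_k$, and it preserves positivity. Thus $w$ is bounded and $|\phi|\le w$. Also $w=0$ for $t\ge1$, because the kernels move time forward. The functions $v_\pm=w\pm\phi$ satisfy
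\begin{equation}\label{super}
0\le v_\pm\le2w,\qquad\hat Bv_\pm\le-2K\one_D .
\end{equation}
By~\eqref{discrete}, $\kappa\int wm\le\int fm\le C\eps^2p|Q|$. Markov's inequality and~\eqref{approx} then give
\begin{equation}\label{small}
|Q\cap\{2\kappa w\ge\eps K\}|\le C\eps|Q| .
\end{equation}

\smallskip\noindent\textit{Step 5: the contact sets.}
Let $0\le\chi\le1$ be a parabolically rescaled cut-off, equal to one on $Q'$ and supported in $Q$. Put $\beta=\eps K\chi/\kappa$. Each $\A_k$ is bounded, in $L^1$ and in $L^\infty$, by one time derivative and at most two space derivatives. Since $A_k\beta=R_k\A_k\beta$, it follows that
\[
\|B_0\beta\|_\infty\le C\eps K,\qquad\|B_0\beta\|_1\le C\eps K|Q| .
\]
We apply Lemma~\ref{obstacle} to $v=\min\{v_\pm,\beta\}$, and call the resulting set $\mathcal C_\pm$. To check its hypothesis, let $z\in\mathcal C_\pm$.

If $v(z)=\beta(z)$, then $B_0v(z)\le C\eps K$ by~\eqref{touch}. If $v_\pm(z)<\beta(z)$, then $z\in Q$ and $B_kv_\pm(z)\ge B_kv(z)\ge-K$ for all $k$. By~\eqref{super}, this forces $z\notin D$. Hence $a(z)=(1-\eps)a^0+\eps a'$ for some $a'\in\Delta$, and
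\[
0\ge\hat Bv_\pm(z)\ge(1-\eps)B_0v_\pm(z)-\eps K .
\]
So $B_0v(z)\le B_0v_\pm(z)\le2\eps K$.

The hypothesis therefore holds with $\gamma=C\eps K$. Moreover, $\kappa\|v\|_1\le\eps K|Q|$, and $B_0v\le B_0\beta$ outside $Q$. The lemma gives $|\mathcal C_\pm^c|\le C\eps|Q|$.

Combine this with~\eqref{lebesgue},~\eqref{Eprime} and~\eqref{small}. For small $\eps$, there is a point
\[
z\in Q'\cap(E\setminus E')\cap\mathcal C_+\cap\mathcal C_-\qquad\text{with }v_\pm(z)<\beta(z).
\]
At this point $B_kv_\pm\ge-K$ for all $k$, and $B_0v_\pm\le K$. Hence $|B_kv_\pm|\le2K/a_*$ for $k\in I$. Since $2\phi=v_+-v_-$, we get $|B_k\phi(z)|\le2K/a_*$ and $\kappa|\phi(z)|\le K$. Therefore
\[
|A_k\phi(z)|\le3K/a_*=\tfrac14,\qquad k\in I .
\]
By~\eqref{approx}, $|\A_k\phi(z)|<\frac12$ for all $k\in I$. This contradicts $z\notin E'$.
\end{proof}

\section{Inverting the Markovian projection}\label{5}
In this section Assumption~\ref{D} also holds. Theorem~\ref{extreme} first gives a $\Theta$-valued control that depends on one external random variable. We then replace this variable by a function of the path. The preceding results hold on any time interval, and we use them in that form.

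\subsection{An external label}

\begin{lem}\label{label}
Let $\Gamma$ be a relaxed solution on $[s,s']$, normalised so that its time marginal is Lebesgue measure. There are a Borel map $\alpha$ into $\Theta$, a process $X$, and a uniform variable $U$ independent of $X_s$, such that:
\begin{enumerate}
\item $X$ has characteristics $\alpha(U,t,X_{t-})$ in the filtration generated by $U$ and $X$;
\item the image of $\dd t\times\PP$ by $(t,X_t,\alpha(U,t,X_t))$ is $\Gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
By Choquet's theorem, $\Gamma=\int_0^1\Gamma^u\,\dd u$ for a Borel family of extreme solutions with the same initial law. They are pure by Theorem~\ref{extreme}. Disintegrating $\dd u\,\Gamma^u$ with respect to $(u,t,x)$ gives a Borel map $\alpha$ with $\theta=\alpha(u,t,x)$ a.e. The measures $\dd u\,\rho^u_t(\dd x)$ solve the FPK equation in the variables $(u,x)$, with coefficients $\alpha$ in $x$ and no motion in $u$. Apply Lemma~\ref{standard}(3) in dimension $d+1$.
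\end{proof}

\subsection{Randomness in the past}
Write $\omega^t=\omega_{\cdot\wedge t}$. For $\PP\in\mathfrak P_\Pi$, let $\PP_{t,x}$ be a Borel version of the conditional law of $X^t$ given $(t,X_t)=(t,x)$ under $\dd t\times\PP$. Put
\[
\mathcal D=\{(t,\omega)\mid\PP_{t,\omega_t}(\{\omega^t\})=0\}.
\]

\begin{lem}\label{diffuse}
Almost every $(t,\omega)$ at which $\theta^\PP_t(\omega)$ is dominant belongs to $\mathcal D$.
\end{lem}
\begin{proof}
Suppose not. By the Lusin--Novikov theorem, the atoms of $\PP_{t,x}$ can be enumerated by Borel maps. So there is a Borel map $\Phi$ such that
\[
\{(t,\omega)\mid\theta^\PP_t(\omega)\text{ is dominant},\ \omega^t=\Phi(t,\omega_t)\}
\]
has positive measure. Let $D_s\in\mathcal F_s$ be the event that $\theta^\PP$ is dominant on a subset of $[0,s]$ of positive length. For some rational $s$, the displayed set still has positive measure after intersection with $(s,1]\times D_s$.

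For a path $\bar\omega$ stopped at $s$, put
\[
Z_{\bar\omega}=\{(t,x)\mid t>s,\ \Phi(t,x)^s=\bar\omega\}.
\]
Conditioning on $\mathcal F_s$ preserves the characteristics after time $s$. By Proposition~\ref{ac}, applied to the conditional laws, $|Z_{X^s}|>0$ on a subset of $D_s$ of positive probability. The sets $Z_{\bar\omega}$ are disjoint, so only countably many have positive measure. Hence $\PP(X^s=\bar\omega)>0$ for a single path $\bar\omega\in D_s$. The graph of $\bar\omega$ is Lebesgue-null, so this contradicts Proposition~\ref{ac}.
\end{proof}

Fix a relaxed solution $\Gamma$. A \emph{realisation} of $\Gamma$ is a measure
\[
G=\dd t\,\PP(\dd\omega)\,\Lambda_t(\omega,\dd\theta)
\]
under which $(t,\omega_t,\theta)$ has law $\Gamma$. Here $\Lambda$ is an $\mathbb F$-predictable kernel on $\Theta$, and $X$ has characteristics $\theta^\PP_t=\int\theta\,\Lambda_t(\dd\theta)$ under $\PP$. Since $X$ has no fixed jump times, $X_t\sim\rho_t$ for every $t$. Lemma~\ref{standard}(3) provides a realisation with $\Lambda_t=q(t,X_{t-},\cdot)$.

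A \emph{grid} consists of dates $0=t_0<\dots<t_m=1$ and a finite Borel partition of $\R^d$. Let $H_j$ be the list of the cells containing $X_{t_0},\dots,X_{t_j}$, and put $H(t)=H_j$ for $t\in(t_j,t_{j+1}]$. Two realisations \emph{agree on the grid} if they give the same law to $(t,H(t),X_t,\theta)$. Agreement on a grid implies agreement on every coarser grid.

\begin{lem}\label{step}
Given a realisation $G$, a grid and $\eps>0$, there is a realisation $G'$, with path law $\PP'$, which agrees with $G$ on the grid and satisfies $\int|\theta-\theta_t^{\PP'}|\,\dd G'<\eps$.
\end{lem}
\begin{proof}
Choose $n$ independent uniform dates. Let $\tau(\omega)$ be the first of them at which $(t,\omega)\in\mathcal D$, and let $\tau=1$ if there is none. For each $\omega$, the mean over the dates of $\int_0^\tau\one_{\mathcal D}(t,\omega)\,\dd t$ is at most $\int_0^1(1-y)^n\dd y=1/(n+1)$. We can therefore fix the dates so that
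\begin{equation}\label{early}
\E^\PP\int_0^\tau\one_{\mathcal D}\,\dd t\le\frac1{n+1},
\end{equation}
and so that $\PP_{t,\cdot}$ is a conditional law of $X^t$ given $X_t$ at each of them. Add these dates to the grid. Note that $\tau$ is an $\mathbb F$-stopping time.

Let $t_i<1$. Conditionally on $\{\tau=t_i\}$ and on $(H_i,X_{t_i})$, the law of $X^{t_i}$ is a normalised restriction of the diffuse part of $\PP_{t_i,X_{t_i}}$. It is therefore atomless. Embed $\Omega$ in $\R$ by a Borel injection and apply the conditional distribution function. This gives a function of $X^{t_i}$ which, on $\{\tau=t_i\}$, is uniform and independent of $(H_i,X_{t_i})$. Split it into independent uniform variables $U_i,\dots,U_{m-1}$.

For $i\le j<m$, consider an event $\mathcal E=\{\tau=t_i,\ H_j=\mathsf h\}\in\mathcal F_{t_j}$ of positive probability. The conditional law of $(t,X_t,\theta)$ under $G$ given $\mathcal E$, restricted to $[t_j,t_{j+1}]$, is a relaxed solution on that interval. Let $\alpha^{\mathcal E}$ and $(U^{\mathcal E},X^{\mathcal E})$ be given by Lemma~\ref{label}.

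Define $\PP'$ as follows. Up to time $\tau$, follow $\PP$. On each later interval $[t_j,t_{j+1}]$, and on the event $\mathcal E$, continue with the conditional law of $X^{\mathcal E}$ given $U^{\mathcal E}=U_j$ and $X^{\mathcal E}_{t_j}=X_{t_j}$.

We claim that under $\PP'$, on $\{\tau=t_i\}$, the pair $(H_j,X_{t_j})$ has the same law as under $\PP$ and is independent of $(U_j,\dots,U_{m-1})$. This holds for $j=i$. If it holds for $j$, then given $\mathcal E$, the label $U_j$ and the new segment have the law of $(U^{\mathcal E},X^{\mathcal E})$. They are also independent of the later labels. Since $H_{j+1}$ is determined by $H_j$ and $X_{t_{j+1}}$, the claim follows for $j+1$.

Put $\Lambda'_t=\Lambda_t$ for $t\le\tau$. For later times, let $\Lambda'_t$ be the Dirac mass at $\alpha^{\mathcal E}(U_j,t,X_{t-})$. The labels are functions of $X^\tau$, so $\Lambda'$ is $\mathbb F$-predictable, and its barycentre is $\theta^{\PP'}$. By the claim, the resulting $G'$ agrees with $G$ on the grid.

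Finally, $\Lambda'_t$ can fail to be a Dirac mass only for $t\le\tau$. In that case $(t,\omega)\in\mathcal D$ a.e., by Remark~\ref{mixtures} and Lemma~\ref{diffuse}. By~\eqref{early}, the integral in the statement is at most $\operatorname{diam}(\Pi)/(n+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Call a process \emph{simple} for a grid if it is a function of $H_j$ on each interval $(t_j,t_{j+1}]$. As the grid varies, the simple processes are dense in $L^1$ of the predictable $\sigma$-field.

We alternate Lemma~\ref{step} with approximation by simple processes. This produces realisations $G_n$, increasingly fine grids, and processes $g_n$ simple for the $n$-th grid, such that $\int|\theta-g_n|\,\dd G_n\le2^{-n}$ and $G_{n+1}$ agrees with $G_n$ on the $n$-th grid. Consequently,
\begin{equation}\label{predict}
\int|\theta-g_n|\,\dd G_{n'}\le2^{-n}\qquad\text{for all }n'\ge n .
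\end{equation}

The path laws $\PP_n$ have the same initial law and characteristics in $\Pi$. By Aldous's criterion they are tight, and their limit points have no fixed jump times. Along a subsequence, $\PP_n\to\PP$ and $G_n\to G$ weakly, and the $(t,\omega)$-marginal of $G$ is $\dd t\times\PP$. The integrals of all functions
\[
\one_{(s,s']}(t)\,k(t,\omega_t,\theta)\prod_if_i(\omega_{s_i})
\]
converge when $k$ and the finitely many $f_i$ are bounded and continuous. They also converge for bounded Borel $f_i$. Indeed, $X_{s_i}$ has the fixed law $\rho_{s_i}$, so $f_i$ can be approximated in $L^1(\rho_{s_i})$ uniformly in $n$.

It follows that $(t,\omega_t,\theta)$ has law $\Gamma$ under $G$, and that~\eqref{predict} holds for $G$. Hence $g_n\to\theta$, $G$-a.e. So $G=\dd t\,\PP(\dd\omega)\,\delta_{\alpha_t(\omega)}(\dd\theta)$ for a predictable $\Theta$-valued process $\alpha$.

Let $\Xi=\prod_if_i(X_{s_i})$ with $s_i\le s<s'$, and let $f=f(x)$ belong to $C_b^\infty$. The identities
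\[
\E^{\PP_n}\bigl[\Xi\,(f(X_{s'})-f(X_s))\bigr]=\int\one_{(s,s']}(t)\,\Xi\,\A^\theta f(\omega_t)\,\dd G_n
\]
pass to the limit. Thus $f(X_t)-\int_0^t\A^{\alpha_r}f(X_r)\,\dd r$ is a $\PP$-martingale. By the martingale characterisation of characteristics~\cite[Theorem~II.2.42]{JS}, $\PP\in\mathfrak P_\Theta$ and $\theta^\PP=\alpha$. This proves that $\Theta$ is exact.\qed

\section{Necessity of the sector condition}\label{6}
If~\eqref{sector} fails, there are plane waves whose phase responds much faster to the control than to the noise. A relaxed control can hold infinitely many of these phases near zero, while an ordinary control keeps them rotating.

\begin{proof}[Proof of Theorem~\ref{necessity}]
Write $\psi^\pm=\psi_{\theta^\pm}$. Choose frequencies $\xi_n$, changing signs if necessary, such that
\[
v_n=\im(\psi^+-\psi^-)(\xi_n)>0,\qquad r_n=1+\re(\psi^++\psi^-)(\xi_n)
\]
satisfy $v_n/r_n\to\infty$. Then $|\xi_n|\to\infty$. Put
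\[
Y_n(t,x)=\exp\bigl(i\xi_n\cdot x+\tfrac i2t\im(\psi^++\psi^-)(\xi_n)\bigr).
\]
For $|a|\le\frac12$, let $\theta(a)=(\frac12+a)\theta^++(\frac12-a)\theta^-$. Then
\begin{equation}\label{phase}
|\A^{\theta(a)}Y_n+iav_nY_n|\le r_n .
\end{equation}
If $X$ has characteristics $\theta(a_t)$, It\^o's formula therefore gives, for $s\le t$,
\begin{equation}\label{rotate}
\Bigl|\E\Bigl[Y_n(t,X_t)\,\overline{Y_n(s,X_s)}\,e^{iv_n\int_s^ta_r\dd r}\Bigr]-1\Bigr|\le r_n(t-s).
\end{equation}

\smallskip\noindent\textit{The set $Z$.}
Divide $[0,1)$ into half-open \emph{periods of level $n$}, of length $T_n=1/\lceil\sqrt{v_nr_n}\,\rceil$. Call the initial interval of length $2\pi/v_n$ of a period its \emph{burst}, and let $J_n$ be the union of these bursts. The quantities $T_n$, $r_nT_n$ and $|J_n|$ tend to zero. A period of level $n$ is \emph{free} if it is disjoint from $J_1\cup\dots\cup J_{n-1}$.

Put $\eps_n=2^{-n}/12$ and $v_0=1$. Passing to a subsequence inductively, we may assume that $(v_n)$ increases and that:
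\begin{itemize}
\item $r_nT_n\le\eps_n$ and $|J_n|\le\eps_n/v_{n-1}$;
\item outside $J_1\cup\dots\cup J_{n-1}$, the non-free periods of level $n$ have total length at most $\eps_n$.
\end{itemize}
The second requirement can be met because the earlier bursts form a finite union of intervals. Let $W$ be the union of all bursts and all non-free periods. Then $|W|\le2\sum\eps_n$. Define
\[
Z=\{(t,x)\in[0,1]\times\R^d\mid\re Y_n(t,x)\ge\tfrac12\text{ for all }n\}.
\]
This set is closed. For any bounded Borel $Z'\subseteq Z$, the Riemann--Lebesgue lemma gives $\frac12|Z'|\le\re\int_{Z'}Y_n\to0$. So $Z$ is Lebesgue-null.

\smallskip\noindent\textit{Proof of (1).}
Fix $n_0$. During the burst of a free period of level $n\le n_0$ starting at $s$, use the control
\[
a_t=\frac1{2\pi}\arg Y_n(s,X_s)\in[-\tfrac12,\tfrac12].
\]
These bursts are disjoint. At all other times use $a_t=0$. This defines a process started from $\mu_0$, by concatenating finitely many L\'evy segments.

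Let $t\notin W$ and $n\le n_0$. Then $t$ lies in a free period of level $n$, after its burst. Let $s$ be the start of that period. Only bursts of levels at least $n$ meet $[s,t]$, so
\[
\Bigl|v_n\int_s^ta_r\,\dd r-\arg Y_n(s,X_s)\Bigr|\le v_n\sum_{j>n}|J_j|\le\eps_n .
\]
By~\eqref{rotate}, $|\E Y_n(t,X_t)-1|\le2\eps_n$. Hence $\PP(\re Y_n(t,X_t)<\frac12)\le4\eps_n$. The expected time spent in the closed set $\bigcap_{n\le n_0}\{\re Y_n\ge\frac12\}$ is therefore at least $1-6\sum\eps_n=\frac12$.

With the weights $\frac12\pm a_t$ on $\theta^\pm$, this process defines a relaxed solution. Let $n_0\to\infty$ and take a limit point by Lemma~\ref{standard}(2), which does not use the logarithmic moment. The portmanteau theorem gives $\rho(Z)\ge\frac12$.

\smallskip\noindent\textit{Proof of (2).}
Now let $a_t\in\{-\frac12,\frac12\}$. For a bounded elementary predictable process $\Xi$, the integrals $\int\Xi_t\,\dd Y_n(t,X_t)$ are bounded uniformly in $n$. By It\^o's formula and~\eqref{phase},
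\[
\E\int_0^1\Xi_t\,a_t\,Y_n(t,X_t)\,\dd t=O(r_n/v_n)\longrightarrow0 .
\]
By density in $L^1$, the limit is zero for every bounded predictable $\Xi$. Take $\Xi_t=a_t^{-1}\one_Z(t,X_{t-})$. The real part of the integral is then at least $\frac12\E\int_0^1\one_Z(t,X_t)\,\dd t$, which must vanish.
\end{proof}

\section{Applications}\label{7}
\subsection{A bang-bang principle for marginal flows}

\begin{cor}\label{bang}
Let Assumptions~\ref{P} and~\ref{D} hold. For every semimartingale with characteristics in the convex hull of $\Theta$, there is a law in $\mathfrak P_\Theta$ with the same one-dimensional marginals.
\end{cor}
\begin{proof}
Represent each point of the convex hull, measurably, as the barycentre of a probability measure on $\Theta$. The given semimartingale then defines a relaxed solution with its own marginals. Apply Theorem~\ref{main}.
\end{proof}

For example, let $L$ be a symmetric $\alpha$-stable process on the line. If $\alpha\ge1$, every marginal flow of $\dd X=b_t\,\dd t+\dd L$ with $|b_t|\le M$ is also obtained with $|b_t|=M$. If $\alpha<1$, this fails for every $M>0$, by Theorem~\ref{necessity}.

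\subsection{Controlled stable noise}
Fix $\alpha_1,\dots,\alpha_d\in(0,2]$ and consider the exponents
\[
\psi_{b,u}(\xi)=-ib\cdot\xi+\sum_ju_j|\xi_j|^{\alpha_j},
\]
with $(b,u)$ in a compact subset of $\R^d\times(0,\infty)^d$. By Theorem~\ref{criterion}(b), this family is exact if and only if $b_j$ is constant whenever $\alpha_j<1$. In particular, control of the intensities alone needs no convexity for any choice of indices.

On the line, consider instead the standard $\alpha$-stable laws, $0<\alpha<2$, with skewness in a compact subset of $[-1,1]$ containing at least two points. The real parts of the exponents equal $|\xi|^\alpha$. The imaginary parts differ by multiples of $|\xi|^\alpha\operatorname{sgn}\xi$ when $\alpha\ne1$, and of $\xi\log|\xi|$ when $\alpha=1$. Control of the skewness is therefore exact if and only if $\alpha\ne1$.

\subsection{Infinite variation is not enough}
Let $F(\dd y)=\one_{\{|y|<1/2\}}\,\dd y/(y^2\log(1/|y|))$. The symmetric L\'evy process with this measure has paths of infinite variation. Its exponent is of order $|\xi|/\log|\xi|$ at infinity, so it has smooth densities. Nevertheless~\eqref{cauchy} fails. By Theorem~\ref{criterion}(c), no compact set of at least two drifts is exact for this noise.

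\end{document}
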